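# Filtered Bijective-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an energy-based model can be learned without computing partition functions, when the only thing known about the model class is its VC dimension $V$. Let $\tau$ be the mixing time of a random walk along bijections under the *data* distribution. We train by ordinary bijective-contrastive estimation, and use the trained classifiers to filter out the spurious modes of the learned energy. With $n$ samples from a density in the class, the resulting density has squared Hellinger error $O(V\tau\log n/n)$. The models need not be smooth, rapidly mixing or even normalizable, and the bound has no further dependence on the dimension. A second round of training gives total variation error $\tilde O(\sqrt{V/n}+V\tau/n)$. We prove that both rates are minimax optimal, up to logarithmic factors, among all learners that make polynomially many energy evaluations, including those based on MCMC. Exact maximum likelihood attains $V/n$ on our hard instances, so the mixing time is the statistical price of not knowing the partition function.

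## 1. Introduction

An energy-based model (EBM) specifies a density only up to an intractable integral. Training either approximates the missing term by Markov chain Monte Carlo (MCMC, Hinton (2002)), or uses a criterion that avoids it, such as score matching (Hyvärinen, 2005), noise-contrastive estimation (Gutmann and Hyvärinen, 2010), or *bijective-contrastive estimation* (BCE, Lim et al. (2020)). BCE trains the energy to tell a data point from its image under a random bijection. Lim et al. proved that the exact population minimizer recovers the data density. They also found that the method fails in high dimension, and suggested that the classifiers can be nearly perfect while the energy is wrong.

These criteria share an obstacle. The loss inspects the energy at a few points, but the density depends on it everywhere. A learned energy can put almost all of its mass on a *spurious mode* that training never visits. The usual way to exclude this is to assume a functional inequality for every model in the class, which is not realistic for neural networks.

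We show that the BCE classifiers already contain what is needed to remove spurious modes, and that these modes never have to be found. We call the method *filtered BCE*. Its guarantee requires only that the data distribution mixes. We then show that no method with a polynomial budget of energy evaluations has an essentially better worst-case guarantee.

## 2. Filtered Bijective-Contrastive Estimation

### 2.1. Expose Spurious Modes via Bijections

Take standard normal data and the energies $f_\theta(x)=x^2/2+\theta x^3$. BCE with Gaussian shifts estimates $\theta=0$ consistently. However, the empirical loss almost surely has nonzero slope at $0$, and every $\theta\ne0$ gives infinite mass.

A better rule for choosing a member of the class does not solve the problem. Suppose that there are two candidates, one correct, and that the other differs from it only by a very deep well at a distant random location. A learner that does not find the well cannot tell which is which.

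We therefore test a point $x$ when its energy is requested. The BCE classifiers define a random walk: propose $t(x)$, and move there with the probability that the classifier assigns to $t(x)$ being the real point. From a typical data point, independent walks end in a cloud that looks like fresh data. From a spurious point they rarely do. Indeed, the walk is reversible, so the mass flowing from the spurious region to the data equals the mass flowing the other way. Training makes the second flow small, however large the spurious mass is. It remains to compare the cloud with the data, which is one more classification problem.

### 2.2. Filtered BCE

Let $p$ be the data density on $\mathbb R^d$. Let $\mathcal F$ be a class of energies $f:\mathbb R^d\to(-\infty,\infty]$, subject to the usual measurability conditions. Write $u_f=e^{-f}$, and $p_f=u_f/\int u_f$ when this is defined. The approximation error is $\kappa=\inf_f \mathrm{KL}(p\|p_f)$.

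We say that $\mathcal F$ has *dimension* at most $V\ge1$ if both families of sets

$$\{(x,y,s):u_f(x)>s\,u_f(y)\}_{f\in\mathcal F},\qquad \{(x,s):s>c\,u_f(x)\}_{f\in\mathcal F,\,c>0}\tag{1}$$

have VC dimension at most $V$, where $s\ge0$. A finite class with $|\mathcal F|\ge8$ has $V\le2\log_2|\mathcal F|$. A linear class with $m$ features has $V=O(m)$. ReLU networks with $W$ unrestricted weights and depth $D$ have $V=O(WD\log W)$ (Bartlett et al., 2019).

Let $t\sim\rho$ be a random diffeomorphism such that $t^{-1}$ has the same law. For $u\ge0$, the BCE classifier is

$$\pi_u(x,t)=\frac{u(x)}{u(x)+u(t(x))|J_t(x)|},\qquad 0/0:=0.\tag{2}$$

Let $P_u$ be the Markov kernel that draws $t\sim\rho$, moves from $x$ to $t(x)$ with probability $\pi_u(t(x),t^{-1})$, and otherwise stays. This is the rule of Barker (1965). We measure mixing only under the true density, and only from a typical point:

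$$\beta(T)=\mathbb E_{x\sim p}\,\mathrm{TV}\big(P_p^T(x,\cdot),p\big).\tag{3}$$

The method takes a walk length $T\ge1$. It uses $n\ge2$ training points $x_i$ and $N=\lceil C_0(V+\log n)\rceil$ held-out points $z_j$, where $C_0$ is a large absolute constant.

**Train.** Draw $t_1,\dots,t_n\sim\rho$. Let $\hat f$ minimize $-\sum_i\log\pi_{u_f}(x_i,t_i)$ over $\mathcal F$, up to an additive $1$. Put $\hat u=u_{\hat f}$ and $K=P_{\hat u}^T$.

**Filter.** Draw once, and store, the randomness for $N$ independent walks of length $T$. On input $x$, run them from $x$ to obtain endpoints $Y_1(x),\dots,Y_N(x)$, each with law $K(x,\cdot)$. Set $g(x)=0$ if some set $A=\{\hat u>c\,u_f\}$, with $f\in\mathcal F$ and $c>0$, satisfies

$$\frac1N\sum_{j}\mathbf 1_A(Y_j(x))-\frac1N\sum_j\mathbf 1_A(z_j)>\frac12,\tag{4}$$

and set $g(x)=1$ otherwise. The output is the unnormalized density $g\hat u$.

Condition (4) says that $A$ classifies endpoints against data with error below $1/4$. Training uses no MCMC. Evaluating the output takes $NT+1$ evaluations of $\hat f$ and one classification problem on $2N$ points.

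For finite measures, write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. An output that cannot be normalized is charged the maximal error, $H^2=2$ or $\mathrm{TV}=1$. Throughout, $C$ denotes an absolute constant, and

$$\varepsilon=\kappa+\frac{V\log n}{n},\qquad R=\beta(T)+T\varepsilon .$$

**Theorem 1 (Density recovery by filtered BCE)** *For every $d$, $p$, $\rho$ and $\mathcal F$, the density $\tilde p\propto g\hat u$ satisfies*

$$\mathbb E\,H^2(p,\tilde p)\le C\Big[\beta(T)+T\Big(\kappa+\frac{V\log n}{n}\Big)\Big]=CR.\tag{5}$$

*The sampler $K(z_1,\cdot)$ satisfies the same bound.*

**Corollary 2 (Additive BCE)** *Let $t(x)=x+\epsilon$, where $\epsilon$ has a symmetric, everywhere positive density. Suppose $V<\infty$ and $\kappa=0$. If $T\to\infty$ and $T\log n/n\to0$, then $\mathbb E H^2(p,\tilde p)\to0$, with no further assumption on $p$.*

All proofs are in Appendix A. Corollary 2 is the statistical counterpart of the uniqueness result of Lim et al. The cubic example shows that it is false without the filter.

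If $\kappa=0$ and $\beta(\tau)\le1/n$, then $T=\tau$ gives the rate $V\tau\log n/n$. For Gaussian shifts, Lemma 6 bounds $\tau$ in terms of a spectral gap. For example, with the gap bound of Andrieu et al. (2024), it makes $\tau$ polynomial in $d$, $\log n$ and the condition number for smooth strongly log-concave data and suitably scaled shifts. The model class remains arbitrary.

### 2.3. Variants of the estimator

**A second round.** Lim et al. point out that a negative example is uninformative when it is too close to its source or too far from the data. The endpoint of a learned walk avoids both problems. Draw $n$ new data points $x_i'$ and negatives $y_i\sim K(x_i',\cdot)$. Let $\check f$ minimize $-\sum_i\log\pi'_{u_f}(x'_i,y_i)$ up to an additive $1$, where

$$\pi'_u(x,y)=\frac{u(x)\hat u(y)}{u(x)\hat u(y)+u(y)\hat u(x)}\quad(x\neq y),\qquad \pi'_u(x,x)=\tfrac12 .\tag{6}$$

Put $\check u=u_{\check f}$. Let $\lambda$ be a median of the ratios $\check u(z_j)/\hat u(z_j)$, taken to be $0$ when $\hat u(z_j)=0$.

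**Theorem 3 (Two rounds of BCE)** *The density $p^\star\propto g\min\{\check u,256\lambda\hat u\}$ satisfies $\mathbb E\,\mathrm{TV}(p,p^\star)\le C(\sqrt\varepsilon+R)$.*

For $\kappa=0$ and $\beta(\tau)\le1/n$, the rate is $\tilde O(\sqrt{V/n}+V\tau/n)$. The mixing time thus drops out of the total variation rate once $n\ge V\tau^2$.

**A separability filter.** We may instead reject $x$ only when some set $A$ contains every endpoint and no held-out point. Theorem 1 then holds with the bound $CNR$. For an exponential family $f_\theta=f_0+\theta\cdot\phi$, with $\theta\in\mathbb R^m$ and $f_0$ finite, training is a convex program. This filter is then a linear program, which asks whether the convex hulls of the $\phi(Y_j(x))$ and of the $\phi(z_j)$ meet.

### 2.4. Relation to earlier guarantees

Additive BCE is a case of conditional noise-contrastive estimation (Ceylan and Gutmann, 2018), whose link to Metropolis-type chains is discussed by Olmin et al. (2024).

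The closest guarantees for the learned *density* are those of Koehler et al. (2023) for score matching and pseudolikelihood. Their finite-sample bound for score matching involves the worst restricted log-Sobolev constant over the whole class, which one model with a spurious mode can make arbitrarily large. Glaser et al. (2024) prove near-optimality of contrastive divergence for exponential families, with mixing assumed uniformly over the parameters.

Koehler et al. (2024) put the mixing assumption on the data alone, allow several modes, and start a learned chain at data points. The sampler in Theorem 1 follows their idea. Their result gives samples, but no energy whose density is close to $p$. Ananth and Yue (2026) show that exponentially small energy and gradient errors under $p$ are compatible with nearly maximal total variation error. Their sufficient conditions require global control of the learned energy. Theorem 1 needs no such control.

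Retraining on a batch of test points in order to abstain appears in Goldwasser et al. (2020). Here the walk makes a batch out of a single point. Random walks were used to detect corrupted parts of an expander by Kale et al. (2013). To our knowledge, the filter (4), its analysis by reversibility, and the lower bound below are new.

## 3. Limits of learning from energy evaluations

One might expect the factor $\tau$ in (5) to be a weakness of BCE that enough MCMC would remove. We show that it is not.

Let $\mathcal F=(f_\theta)_{\theta\in\Theta}$ with $\Theta$ known. A *query* at $x$ returns the entire vector $(f_\theta(x))_{\theta\in\Theta}$. A *$Q$-query learner* receives $n$ samples, makes at most $Q$ adaptive randomized queries, and outputs a deterministic procedure. On input $x$, this procedure makes at most $Q$ more queries and returns the value of an unnormalized density. All other computation is free. This model covers contrastive divergence, annealing, learned noise distributions and any choice of classification loss.

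**Theorem 4 (The mixing time cannot be avoided)** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $V\ge d$, $\tau\ge d^{13}$ and $n,Q,V\le2^{d/30}$, and define $\beta$ using standard normal shifts. For every $Q$-query learner there are a finite class $\mathcal F$ of dimension at most $V$ and a density $p=p_f$, with $f\in\mathcal F$ and $\beta(\tau)\le1/n$, on which the normalized output $\tilde p$ satisfies*

$$\mathbb E\,H^2(p,\tilde p)\ge c\min\Big\{1,\frac{V\tau}{d^{14}n}\Big\}.$$

*There is also such an instance with $\mathbb E\,\mathrm{TV}(p,\tilde p)\ge c\min\{1,\sqrt{V/n}+V\tau/(d^{14}n)\}$.*

Our estimators use $O(n)$ samples and $O(n^2)$ queries whenever their bounds are nontrivial. Take $d=\lceil90\log_2n\rceil$, or a larger multiple of $\log n$ for a larger polynomial budget. For $V$ and $\tau$ above the stated polylogarithmic thresholds, the minimax risks of polynomial-query learners are then

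$$H^2:\ \ \tilde\Theta\Big(\min\Big\{1,\frac{V\tau}{n}\Big\}\Big),\qquad \mathrm{TV}:\ \ \tilde\Theta\Big(\min\Big\{1,\sqrt{\frac Vn}+\frac{V\tau}{n}\Big\}\Big).$$

The upper bounds hold in every dimension. For a prescribed larger $d$, the lower bounds match them up to $d^{14}\log n$ and allow exponentially many queries.

The hard classes have $\log_2|\mathcal F|\le V$, so exact maximum likelihood has squared Hellinger risk $O(V/n)$ on them. Their data distribution mixes through thin bridges. Each model proposes its own bridges, and a learner can only discover the true ones by seeing data on them.

## 4. Conclusion

One BCE fit, followed by a filter built from the same classifiers, recovers the data density at the best Hellinger rate available to polynomial-query learners. A second fit does the same in total variation. The results count samples and energy evaluations. They assume that the classification problems can be solved, which is not guaranteed for neural networks, and they take $T$ as an input. They give no useful bound for data that mix very slowly, and Theorem 4 shows that some dependence on mixing is necessary.

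## References

Prajwal Ananth and Shuwen Yue. On the theoretical limits of learning unconstrained interatomic potentials. *arXiv:2610.15078*, 2026.

Christophe Andrieu, Anthony Lee, Sam Power, and Andi Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 2024.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.

Peter Bartlett, Nick Harvey, Christopher Liaw, and Abbas Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Ciwan Ceylan and Michael Gutmann. Conditional noise-contrastive estimation of unnormalised models. In *ICML*, 2018.

Andrew Childs, Richard Cleve, Enrico Deotto, Edward Farhi, Sam Gutmann, and Daniel Spielman. Exponential algorithmic speedup by a quantum walk. In *STOC*, 2003.

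Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Pierre Glaser, Kevin Han Huang, and Arthur Gretton. Near-optimality of contrastive divergence algorithms. In *NeurIPS*, 2024.

Shafi Goldwasser, Adam Kalai, Yael Kalai, and Omar Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.

Michael Gutmann and Aapo Hyvärinen. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. In *AISTATS*, 2010.

Geoffrey Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

Aapo Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

Satyen Kale, Yuval Peres, and C. Seshadhri. Noise tolerance of expanders and sublinear expansion reconstruction. *SIAM Journal on Computing*, 2013.

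Frederic Koehler, Alexander Heckett, and Andrej Risteski. Statistical efficiency of score matching: the view from isoperimetry. In *ICLR*, 2023.

Frederic Koehler, Holden Lee, and Thuy-Duong Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *arXiv:2411.09117*, 2024.

Gregory Lawler and Alan Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Transactions of the AMS*, 1988.

Jae Hyun Lim, Chin-Wei Huang, Aaron Courville, and Christopher Pal. Bijective-contrastive estimation. In *3rd Symposium on Advances in Approximate Bayesian Inference*, 2020.

László Lovász and Miklós Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

Amanda Olmin, Jakob Lindqvist, Lennart Svensson, and Fredrik Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *arXiv:2402.16688*, 2024.

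Aviad Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

Luke Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 1994.

Tong Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## Appendix A. Proofs

The symbol $\lesssim$ hides absolute constants. For Sauer's lemma, VC uniform convergence and Assouad's lemma, see Devroye and Lugosi (2001).

For the upper bounds, fix $q=p_{f^\circ}$ with $f^\circ\in\mathcal F$ and write $\kappa=\mathrm{KL}(p\|q)<\infty$. The infimum over $f^\circ$ is taken at the end. Recall that $H^2(p,q)\le\kappa$ and that $H^2/2\le\mathrm{TV}\le H$. For finite measures and $0\le\varphi\le1$, the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives

$$\int\varphi\,d\mu\le2\int\varphi\,d\nu+2H^2(\mu,\nu).\tag{7}$$

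The first lemma adapts a standard exponential-moment argument for likelihood estimators (Zhang, 2006).

**Lemma 5** *Let $e\mapsto\bar e$ be a measurable involution, and write $\bar M$ for the image of a measure $M$. Let $M,M^\circ$ be probability measures with $\mathrm{KL}(M\|M^\circ)\le\kappa$, and put $\pi_*=dM/d(M+\bar M)$. Let $\pi_f\ge0$, $f\in\mathcal F$, satisfy $\pi_f(e)+\pi_f(\bar e)\le1$ and $\pi_{f^\circ}=dM^\circ/d(M^\circ+\bar M^\circ)$. Suppose the sets $\{(e,s):0<s<1,\ \pi_f(e)>s\}$ have VC dimension at most $V$. Define*

$$\Delta_f(e)=\big(\sqrt{\pi_f(e)}-\sqrt{\pi_*(e)}\big)^2+\big(\sqrt{\pi_f(\bar e)}-\sqrt{\pi_*(\bar e)}\big)^2,\qquad D(f)=\int\Delta_f\,dM.$$

*If $e_1,\dots,e_n$ are i.i.d. from $M$ and $\hat f$ minimizes $-\sum_i\log\pi_f(e_i)$ up to $1$, then $\mathbb E D(\hat f)\lesssim\varepsilon$.*

**Proof** Generate $e_i$ by drawing $\xi_i\sim(M+\bar M)/2$, keeping it with probability $\pi_*(\xi_i)$, and otherwise replacing it by $\bar\xi_i$. Let $\xi_i'$ be independent copies of $\xi_i$, and condition on the unordered pairs $\{\xi_i,\xi_i'\}$.

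On the $4n$ points $\xi_i,\bar\xi_i,\xi'_i,\bar\xi'_i$, round each $\pi_f$ up to the grid $\{1/n,\dots,1\}$. By Sauer's lemma this yields at most $(4n^2+1)^V$ functions $b$. Define $\Delta_b\in[0,2]$ as above, with $b$ in place of $\pi_f$, and put

$$W_b=\prod_i\sqrt{b(e_i)/\pi_*(e_i)}\;\exp\big(\Delta_b(\xi_i')/8\big).$$

Since $b(\xi)+b(\bar\xi)\le1+2/n$, the mean of the square root given $\xi_i$ is at most

$$1+\tfrac1n-\tfrac12\Delta_b(\xi_i)\le\big(1+\tfrac1n\big)\big(1-\tfrac14\Delta_b(\xi_i)\big).$$

The exponential is at most $1+\Delta_b(\xi_i')/4$. Averaging over the order of $\xi_i,\xi_i'$ bounds the mean of each factor by $1+1/n$. Hence $\mathbb EW_b\le3$. For the rounding $\hat b$ of $\pi_{\hat f}$, Jensen's inequality gives

$$\mathbb E\log W_{\hat b}\le\log3+V\log(4n^2+1).$$

The chain rule for KL gives $\int\log(\pi_*/\pi_{f^\circ})\,dM\le\kappa$. As $\hat b\ge\pi_{\hat f}$, the choice of $\hat f$ implies $\mathbb E\sum_i\log(\hat b/\pi_*)(e_i)\ge-n\kappa-1$. Therefore $\mathbb E\sum_i\Delta_{\hat b}(\xi_i')\lesssim n\varepsilon$. Finally, $\Delta_{\hat f}\le2\Delta_{\hat b}+4/n$ at each $\xi_i'$, and $\mathbb E\Delta_{\hat f}(\xi_i')=\mathbb ED(\hat f)$. ■

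**Proof of Theorem 1**

**Step 1 (the classifiers are accurate).** For $e=(x,t)$ put $\bar e=(t(x),t^{-1})$. By a change of variables and the symmetry of $\rho$, the measure

$$\mu_u(de)=\big(u(x)+u(t(x))|J_t(x)|\big)\,dx\,\rho(dt)$$

is invariant under $e\mapsto\bar e$. Moreover $u(x)\,dx\,\rho(dt)=\pi_u(e)\mu_u(de)$. So Lemma 5 applies with $M=p\otimes\rho$ and $M^\circ=q\otimes\rho$, the VC condition coming from the first family in (1). It gives $\mathbb ED(\hat f)\lesssim\varepsilon$.

The flow of accepted moves under $u\,dx$ is $\pi_u(e)\pi_u(\bar e)\mu_u(de)$, which is also invariant. Hence $P_u$ and its powers are reversible with respect to the $\sigma$-finite measure $u\,dx$. From now on we condition on $\hat f$.

**Step 2 (the learned walk forgets a typical start).** Put

$$\eta=H^2(p\otimes K,\,p\otimes p)=\mathbb E_{x\sim p}H^2(K(x,\cdot),p).$$

We claim that

$$\eta\le36\,T D(\hat f)+4\beta(T).\tag{8}$$

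We use a chain rule for the Hellinger distance of the kind in Jayram (2009), and include a proof. Record a path as its starting point, its bijections and its acceptance decisions. Take expectations under the true walk started from $p$.

Let $h_k^2$ be the squared Hellinger distance between the true and learned laws of the $k$th decision, given the past and the $k$th bijection. It equals $\Delta_{\hat f}$ at the current pair $(x,t)$, unless $\hat u$ vanishes at both $x$ and $t(x)$, in which case $\Delta_{\hat f}=1$. By stationarity, $\mathbb Eh_k^2\le2D(\hat f)$.

Let $\xi_k$ be the square root of the learned-to-true likelihood ratio of that decision. Conditionally, $\mathbb E\xi_k=1-h_k^2/2$ and $\mathbb E(\xi_k-1)^2\le h_k^2$. For $G(z)=2z/(1+z)$ and $z,\xi\ge0$,

$$G(z\xi)-G(z)=\frac{2z(\xi-1)}{(1+z)^2}-\frac{2z^2(\xi-1)^2}{(1+z)^2(1+z\xi)}.$$

With $Z_k=\xi_1\cdots\xi_k$, this gives $\mathbb EG(Z_k)\ge\mathbb EG(Z_{k-1})-\frac94\mathbb Eh_k^2$. Since $G(z)\le(1+z)/2$, the squared Hellinger distance between the path laws is

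$$2(1-\mathbb EZ_T)\le4\big(1-\mathbb EG(Z_T)\big)\le18\,TD(\hat f).$$

Data processing and the triangle inequality give (8). Averaging over $\hat f$ gives $\mathbb E\eta\lesssim R$, which proves the claim about the sampler.

Put $\zeta=\eta+\kappa$. We will bound the conditional risk by $C(\zeta+1/n)$. We may therefore assume that $\zeta$ is below a small absolute constant.

**Step 3 (the energy is accurate on the data).** On $\{p>0\}$ put $r=\hat u/p$. Let $m(x,y)$ be the density of the absolutely continuous part of $p\otimes K$ with respect to $p\otimes p$. Then $\int(1-\sqrt m)^2\,d(p\otimes p)\le\eta$.

Reversibility and uniqueness of the Lebesgue decomposition give $r(x)m(x,y)=r(y)m(y,x)$ almost everywhere. Thus

$$\sqrt{r(x)}-\sqrt{r(y)}=\sqrt{r(x)}\big(1-\sqrt{m(x,y)}\big)-\sqrt{r(y)}\big(1-\sqrt{m(y,x)}\big).$$

Let $\psi(a,b)=(\sqrt a-\sqrt b)^2/(a+b)$, with $\psi(0,0)=1$. By Cauchy–Schwarz,

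$$\psi(r(x),r(y))\le\big(1-\sqrt{m(x,y)}\big)^2+\big(1-\sqrt{m(y,x)}\big)^2.$$

This also holds where $r(x)=r(y)=0$. Indeed, the walk never moves to a zero of $\hat u$ and the diagonal is null, so $m=0$ almost everywhere there.

Integrating, we find $y_0$ with $\mathbb E_{x\sim p}\psi(r(x),r(y_0))\le2\eta<1$, which forces $r(y_0)>0$. Rescaling $\hat u$ changes none of $K$, $g$ and $\tilde p$, so we may assume $r(y_0)=1$. Then

$$\int\big(\sqrt{\hat u}-\sqrt p\big)^2\frac{p}{\hat u+p}\,dx\le2\eta.\tag{9}$$

**Step 4 (little mass leaves the spurious region).** Let $S=\{\hat u>16q\}$. This is one of the sets allowed in (4). By (9),

$$p(S)\le p(\hat u>4p)+p(q<p/4)\le10\eta+4\kappa.$$

On $S^c\cap\{q\le4p\}$ we have $\hat u\le64p$, so (9) bounds the integral of $(\sqrt{\hat u}-\sqrt p)^2$ there by $130\eta$. On $S^c\cap\{q>4p\}$ we have $(\sqrt{\hat u}-\sqrt p)^2\le16q\le64(\sqrt q-\sqrt p)^2$. Together these give

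$$H^2(\hat u\mathbf 1_{S^c},p)\lesssim\zeta.\tag{10}$$

The mass $\int_S\hat u$ may be infinite. Nevertheless, reversibility and two applications of (7) give

$$\int_S\hat u(x)K(x,S^c)\,dx=\int_{S^c}\hat u(y)K(y,S)\,dy\lesssim\int p(y)K(y,S)\,dy+\zeta\lesssim p(S)+\zeta\lesssim\zeta.\tag{11}$$

**Step 5 (the filter).** The sets in (4) have VC dimension at most $V$, by the second family in (1). For $C_0$ large, the empirical measure of $N$ i.i.d. points from any law is within $1/8$ of that law on all these sets, with probability at least $1-1/n$. Let $E$ be this event for $z_1,\dots,z_N$. Fix held-out points in $E$, and take expectations over the stored randomness.

We may assume $p(S)\le1/8$, so at most a quarter of the $z_j$ lie in $S$. If $g(x)=1$, then at most three quarters of the $Y_j(x)$ lie in $S$. Hence, for every $x$,

$$g(x)\le\frac4N\sum_j\mathbf 1\{Y_j(x)\notin S\}.\tag{12}$$

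By Tonelli's theorem and (11), $\mathbb E\int_Sg\hat u\lesssim\zeta$.

Suppose instead that $\mathrm{TV}(K(x,\cdot),p)\le1/4$. With probability at least $1-1/n$, the left side of (4) is at most $1/8+1/4+1/8$ for every $A$, and so $g(x)=1$. By Markov's inequality, the remaining $x$ have $p$-measure at most $16\eta$. Thus $\mathbb E\,p(g=0)\le16\eta+1/n$.

Combining these bounds with (10),

$$\mathbb EH^2(g\hat u,p)\le\mathbb E\Big[p(g=0)+\int_{S^c}(\sqrt{\hat u}-\sqrt p)^2+\int_S(g\hat u+p)\Big]\lesssim\zeta+\frac1n.\tag{13}$$

If $Z=\int g\hat u\in(0,\infty)$, then $H(\tilde p,g\hat u)=|1-\sqrt Z|\le H(g\hat u,p)$, so $H^2(\tilde p,p)\le4H^2(g\hat u,p)$. Otherwise $H^2(g\hat u,p)\ge1$, and the same inequality holds by our convention. The complement of $E$ contributes at most $2/n$. Averaging over $\hat f$ proves (5).

The separability filter rejects fewer points, so the bound on $p(g=0)$ still holds for it. Except with probability $Np(S)\lesssim N\zeta$, no $z_j$ lies in $S$. In that case (12) holds with $1$ in place of $4/N$. This gives the bound $CNR$. ■

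**Proof of Corollary 2** If $p(x)>0$ and $p(A)>0$, then $P_p(x,A)>0$. So $P_p$ is $p$-irreducible and aperiodic on $\{p>0\}$, with invariant law $p$. Such a chain converges in total variation from $p$-almost every point (Tierney, 1994, Theorem 1). By dominated convergence $\beta(T)\to0$, and Theorem 1 applies. ■

**Proof of Theorem 3** Condition on $\hat f$ and keep the notation and scaling above. Use the involution $(x,y)\mapsto(y,x)$ and the measure $M=p\otimes K$.

We have $\pi'_p=dM/d(M+\bar M)$. Where $\hat u(x)\hat u(y)>0$, this follows from reversibility. On the diagonal both sides are $1/2$. Elsewhere it follows because the walk never moves to a zero of $\hat u$. The same holds with $q$ in place of $p$, and $\mathrm{KL}(p\otimes K\|q\otimes K)=\kappa$. So Lemma 5 applies, and $\delta=D(\check f)$ satisfies $\mathbb E\delta\lesssim\varepsilon$. Condition also on $\check f$. As before, we may assume that $\zeta+\delta$ is small.

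Let $\Gamma$ be the set of pairs $x\ne y$ with $r(x),r(y)\in[1/4,4]$ and $m(x,y)\ge1/4$. By Step 3, $(p\otimes p)(\Gamma^c)\lesssim\eta$. On $\Gamma$, write $\alpha=\pi'_p(x,y)\in[1/17,16/17]$, $\check\alpha=\pi'_{\check u}(x,y)$ and $\check r=\check u/p$. The squared distance between two unit vectors in the plane is at least their squared determinant, so

$$\Delta_{\check f}\ge\big(\sqrt{\alpha(1-\check\alpha)}-\sqrt{\check\alpha(1-\alpha)}\big)^2=\frac{\alpha(1-\alpha)\big(\sqrt{\check r(x)}-\sqrt{\check r(y)}\big)^2}{\alpha\check r(x)+(1-\alpha)\check r(y)}\gtrsim\psi(\check r(x),\check r(y)).$$

If $\check r(x)=\check r(y)=0$, then $\Delta_{\check f}=\psi=1$ directly. Hence $\int_\Gamma\psi(\check r(x),\check r(y))\,d(p\otimes p)\lesssim\delta$.

By Markov's inequality, some section $\Gamma_0=\{x:(x,y_1)\in\Gamma\}$ satisfies both $p(\Gamma_0^c)\lesssim\eta$ and $\int_{\Gamma_0}\psi(\check r(x),\check r(y_1))\,p(x)\,dx\lesssim\delta$. This forces $\check r(y_1)>0$, and we rescale $\check u$ so that $\check r(y_1)=1$. The set $\Gamma_1=\Gamma_0\cap\{1/4\le\check r\le4\}$ then satisfies

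$$p(\Gamma_1^c)\lesssim\eta+\delta,\qquad\int_{\Gamma_1}|\check u-p|\lesssim\sqrt\delta,\qquad \check u/\hat u\in[1/16,16]\ \text{ on }\Gamma_1 .$$

By Hoeffding's inequality, more than half of the $z_j$ lie in $\Gamma_1$ with probability at least $1-1/n$. Then $\lambda\in[1/16,16]$. So $u^\star=g\min\{\check u,256\lambda\hat u\}$ equals $g\check u$ on $\Gamma_1$, and is at most $4096\,g\hat u$ everywhere. Apply (7) to $\int_{\Gamma_1^c}g\hat u$, and use $p(g=0)\le H^2(g\hat u,p)$, to obtain

$$\|u^\star-p\|_1\lesssim\sqrt\delta+\eta+H^2(g\hat u,p).$$

Normalization at most doubles the left side. Now use (13) and take expectations. ■

For the lower bound we need two facts about Gaussian shifts. Let $\mathcal N_\sigma$ be the density of $N(0,\sigma^2I)$, and define

$$\mathcal E_u(\varphi)=\frac12\iint\mathcal N_\sigma(x-y)\frac{u(x)u(y)}{u(x)+u(y)}\big(\varphi(x)-\varphi(y)\big)^2dx\,dy.$$

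For $u=p$ this is the Dirichlet form of $P_p$. The function $ab/(a+b)$ is concave and homogeneous, so $\mathcal E_u$ is homogeneous and superadditive in $u$.

**Lemma 6** *If $\mathcal E_p(\varphi)\ge\gamma\operatorname{Var}_p\varphi$ for all $\varphi\in L^2(p)$, then for $p$-almost every $x$,*

$$\mathrm{TV}(P_p^T(x,\cdot),p)\le\big(1+T\mathcal N_\sigma(0)/p(x)\big)(1-\gamma)^{T-1}.$$

**Proof** Write $P_p(x,\cdot)=h(x)\delta_x+A(x,\cdot)$. The measure $A(x,\cdot)$ has density $\mathcal N_\sigma(x-y)/(p(x)+p(y))\le\mathcal N_\sigma(0)/p(x)$ with respect to $p$. This kernel is positive semidefinite, because $\mathcal N_\sigma$ is and $1/(a+b)=\int_0^\infty e^{-sa}e^{-sb}ds$. So $P_p$ contracts mean-zero functions in $L^2(p)$ by the factor $1-\gamma$. Testing the hypothesis on indicators of small sets gives $h\le1-\gamma$ almost everywhere. The claim follows from the decomposition

$$P_p^T(x,\cdot)=h(x)^T\delta_x+\sum_{k=1}^Th(x)^{k-1}A(x,\cdot)P_p^{T-k}.\qquad■$$

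**Lemma 7** *Let $U_B$ be the uniform density on a unit ball $B$, and let $\sigma=1/d$. For large $d$, $\operatorname{Var}_{U_B}\varphi\lesssim d^2\mathcal E_{U_B}(\varphi)$.*

**Proof** This is the standard conductance argument. Centre $B$ at $0$ and put $k(x,A)=\mathbb P(x+\sigma Z\in A)$, with $Z$ standard normal. For $x\in B$, the event $\{x\cdot Z\le-|x|,\ |Z|^2\le2d\}$ implies $x+\sigma Z\in B$. Hence $k(x,B)\ge1/10$.

Partition $B$ into $A_1,A_2$. Let $S_i$ consist of the $x\in A_i$ with $k(x,B\setminus A_i)<1/40$, and let $S_3$ be the rest of $B$. For $x\in S_1$ and $y\in S_2$, Pinsker's inequality gives

$$|x-y|/(2\sigma)\ge k(x,A_1)-k(y,A_1)\ge1/20.$$

In a convex body of diameter $2$, $\operatorname{vol}S_3\ge\operatorname{dist}(S_1,S_2)\min_{i\le2}\operatorname{vol}S_i$ (Lovász and Simonovits, 1993). It follows that $\operatorname{vol}S_3\ge(\sigma/20)\min_i\operatorname{vol}A_i$. By symmetry of $k$, we have $\int_{A_1}k(x,A_2)\,dx\ge\operatorname{vol}S_3/80$. So the conductance of $P_{U_B}$ is $\gtrsim\sigma$. The spectral gap of a reversible chain is at least a constant times its squared conductance (Lawler and Sokal, 1988). ■

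**Proof of Theorem 4** By rescaling space, we may take $\sigma=1/d$. We use glued trees, in the spirit of Childs et al. (2003), and embed the graph using pairs of labels, in the spirit of Rubinstein (2016).

Let $L=\lfloor d/12\rfloor$ and $M=2^L$. Let $m$ be the power of two in $(V/(8L),V/(4L)]$. Put

$$b=\min\Big\{\frac1L,\frac{m}{40nL}\Big\},\qquad a=\min\Big\{1,\frac{b\tau}{d^{12}}\Big\}.$$

Then $b\ge2^{-d}$, $Lb\le a\le1$, and $a\gtrsim\min\{1,V\tau/(d^{14}n)\}$. We prove that the Hellinger risk is $\gtrsim a$.

**Step 1 (a hidden graph).** For each *colour* $j\le m$, independently draw a uniform $k_j\in\{1,2\}$, a uniform $s_j\in\{0,1\}^L$, and a uniform set $I_j\subset\{0,1\}^{3L}$ of size $k_jM$.

Colour $j$ has $M$ *inner* trees, with identifiers in $\{0,1\}^L$, and $k_jM$ *outer* trees, with identifiers in $I_j$. Each is a complete binary tree of depth $L$, whose vertices have binary strings as addresses. We add two kinds of edges.

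- The $mM$ inner roots are joined into a fixed hypercube, the *hub*.
- The outer trees of colour $j$ are assigned $k_j$-to-one to the inner trees of that colour. Leaf $s_j$ of each outer tree is *glued* by an edge to leaf $s_j$ of its inner tree.

All degrees are at most $d$. The *label* of a vertex records its side, colour, identifier and address. This takes at most $5L+2\le\lfloor d/2\rfloor$ bits.

Let $\Theta=(\{1,2\}\times\{0,1\}^L)^m$. A parameter $\theta=(k'_j,s'_j)_{j\le m}$ assigns the following weights $w_\theta(v)$ to vertices of colour $j$.

| Vertex | Inner | Outer |
|---|---|---|
| Root | $1$ | $a/k'_j$ |
| Non-root whose address is a prefix of $s'_j$ | $b$ | $b/k'_j$ |
| Any other | $0$ | $0$ |

Write $w$ for the weights at the true parameter $(k_j,s_j)_j$. Under $w$, the inner roots, outer roots and non-roots of one colour have total weights $M$, $aM$ and $2LbM$. None of these depends on $k_j$, and the overall total is at most $4mM$.

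**Step 2 (the energies).** Write the label of $v$ as $\ell_v\in\{0,3\}^{\lfloor d/2\rfloor}$. View points of $\mathbb R^d$ as pairs of blocks of this length, padding all centres below with a zero if $d$ is odd.

The *central ball* of $v$ is the unit ball at $(\ell_v,\ell_v)$. For each neighbour $v'$, take the two segments from this centre to $(\ell_v,\ell_{v'})$ and to $(\ell_{v'},\ell_v)$. Along each segment place $d^2$ further equally spaced unit balls, the last at its far end. Consecutive centres are at most $1/d$ apart, and neighbouring vertices share a ball.

Let $\nu_v$ be the mixture of the uniform densities on these balls, with weight $9/10$ on the central ball and equal weights on the others. Each weight is at least $1/(20d^3)$. Define

$$e^{-f_\theta}=\sum_vw_\theta(v)\,\nu_v,\qquad u=\sum_vw(v)\,\nu_v,\qquad p\propto u.$$

This class has dimension at most $2m(L+1)\le V$.

If $\nu_v(x)>0$, then one block of $x$ is within distance $1$ of $\ell_v$. Distinct labels are at least $3$ apart. Hence no other vertex contributes to the central ball of $v$. Also, an energy query can be answered with two *graph queries*, each of which takes a label and returns whether it is a vertex and, if so, its neighbours' labels. These answers determine the energies near $x$, so derivative queries would not help.

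**Step 3 (the data distribution mixes).** Fix $\varphi\in L^2(p)$ and consider only vertices of positive weight. Let $\varphi_v$ be the mean of $\varphi$ on the central ball of $v$. Let $\mathcal V_v$ be the average of $\operatorname{Var}_{U_B}\varphi$ over the balls of $v$, using their mixture weights. Superadditivity and Lemma 7 give

$$\sum_vw(v)\mathcal V_v\lesssim d^2\mathcal E_u(\varphi).$$

Consecutive balls overlap in at least half their volume, so their means differ by at most $\sqrt2$ times the sum of their standard deviations. By Cauchy–Schwarz along a segment, the mean on any ball of $v$ is within $C\sqrt{d^5\mathcal V_v}$ of $\varphi_v$. Therefore

$$\int(\varphi-\varphi_v)^2\nu_v\lesssim d^5\mathcal V_v,\qquad(\varphi_v-\varphi_{v'})^2\lesssim d^5(\mathcal V_v+\mathcal V_{v'})\quad\text{for neighbours }v,v'.$$

Since degrees are at most $d$,

$$\mathcal G:=\sum_{v\sim v'}\min\{w(v),w(v')\}(\varphi_v-\varphi_{v'})^2\lesssim d^8\mathcal E_u(\varphi).$$

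Let $\bar\varphi$ be the average of $\varphi_h$ over the hub. The Poincaré inequality on the hypercube gives $\sum_h(\varphi_h-\bar\varphi)^2\le\mathcal G$.

The other vertices of positive weight form one tree hanging from each hub vertex $h$. This tree has at most $3L+2\le d$ edges. Its vertices other than $h$ have weights at least $b/2$ and total weight at most $3a$. Cauchy–Schwarz along its paths bounds $\sum_vw(v)(\varphi_v-\varphi_h)^2$ by $6da/b$ times its contribution to $\mathcal G$. Summing these estimates,

$$\int(\varphi-\bar\varphi)^2u\lesssim d^9(a/b)\,\mathcal E_u(\varphi).$$

So the gap satisfies $\gamma\gtrsim b/(ad^9)$. Take $T=\lceil d^{12}a/b\rceil\le\tau$. Then $\gamma(T-1)\gtrsim d^3$. Also $\mathcal N_\sigma(0)\le d^d$ and $T\le2^{O(d)}$, while $p\ge2^{-O(d)}$ on its support. For large $d$, Lemma 6 gives $\beta(\tau)\le\beta(T)\le1/n$.

**Step 4 (an accurate learner finds the $k_j$).** Let $X$ be uniform on the union of the hub's central balls. Let $X_j$ be uniform on the union of the central balls of the outer roots of colour $j$. Then

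$$p(X_j)/p(X)\in(a/k_j)\,[0.9,\,1/0.9].$$

Given the learner's output $\tilde u$, guess $k_j=1$ exactly when $\tilde u(X_j)>0.7a\,\tilde u(X)$. The guess is correct if $\tilde p/p\in[0.9,1.1]$ at both points.

The set where this condition fails has $p$-measure $\lesssim H^2(p,\tilde p)$. On the respective disjoint unions of balls, $p$ is at least $1/5$ times the density of $X$, and at least $a/(5m)$ times the density of $X_j$. Averaging also over the random instance, we obtain

$$\frac1m\sum_j\mathbb P(\text{guess }j\text{ is wrong})\lesssim\frac{\mathbb EH^2(p,\tilde p)}{a}.\tag{14}$$

Outputs that cannot be normalized are covered, since they have $H^2=2$.

**Step 5 (no learner finds them).** Fix $j$, and condition on the hidden variables of the other colours. The whole experiment, including the guess, can be simulated from $n$ vertices drawn proportionally to $w$, one uniform hub vertex, one uniform outer root of colour $j$, and $Q'=6Q+n+2$ graph queries.

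Define an *ideal* experiment as follows. Draw $n+1$ distinct uniform identifiers from $\{0,1\}^{3L}$. Use the next unused one whenever an outer root of colour $j$ is drawn. If a non-root of colour $j$ is drawn, stop and guess $1$. Answer graph queries as though $I_j$ consisted of these $n+1$ identifiers and colour $j$ had no glue edges. This experiment is independent of $(k_j,s_j)$, so its guess is wrong with probability $1/2$.

Couple it to the real experiment by completing the $n+1$ identifiers uniformly to a set $I_j$ of size $k_jM$. The two runs agree unless one of four events occurs.

1. A sampled vertex is a non-root of colour $j$. This has probability at most $2Lbn/m\le1/20$.
2. The coupling of sampling from $I_j$ with and without replacement fails. This has probability at most $(n+1)^2/M$.
3. The ideal run queries a label of colour $j$ with address $s_j$. This has probability at most $Q'/2^L$.
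4. The ideal run queries one of the added identifiers. This has probability at most $2MQ'/(2^{3L}-n-1)$.

Since $n,Q\le2^{d/30}$, these sum to at most $1/4$ for large $d$. Each real guess is therefore wrong with probability at least $1/4$. By (14), the average risk is $\gtrsim a$, and some instance attains it. This proves the Hellinger bound.

**Step 6 (total variation).** Since $\mathrm{TV}\ge H^2/2$, the same instance has total variation risk $\gtrsim a$.

For the other term, split a unit ball into $\lfloor V/2\rfloor$ pairs of cells of equal volume. Consider the densities $(1\pm\alpha)U_B$, with opposite signs within each pair, where $\alpha$ is a small constant times $\min\{1,\sqrt{V/n}\}$. This class has dimension at most $V$. Its members are within a factor of $2$ of $U_B$, so Lemmas 6 and 7 give $\beta(\tau)\le1/n$. By Assouad's lemma, every estimator has total variation risk $\gtrsim\alpha$ on some member. The worse of the two instances proves the claim. ■
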